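\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\begin{document}

\title{Durable Shadows of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow tomography learns how a $D$-dimensional state $\rho$ responds to two-outcome measurements $E_1,\ldots,E_M$, but its short classical output can take exponential time to consult. Copies of $\rho$ are quick to consult, but they wear out. We show that there is always a memory, of $O(\varepsilon^{-2}\log M\log D)$ qubits and $\poly(\log M,\log D,1/\varepsilon)$ bits, with neither defect. With high probability, it answers every one of an \emph{infinite} sequence of adaptively chosen queries for $\Tr(E_i\rho)$ to within $\varepsilon$. Preparing the memory is not efficient. But if the $E_i$'s are efficiently implementable, then so is reading it: up to polynomial factors in $\log M$, $\log D$, $1/\varepsilon$ and $\log t$, the time for the $t$-th answer is linear in the number of bits that the user has fed back from answers into queries. Consequently, quantum advice for a promise problem can be replaced by advice that is reusable forever in polynomial time, even on inputs that violate the promise. We also prove that adaptivity must carry a polynomial cost for machines that, like ours, access their quantum memory only by running the current measurement and a fixed list of others as black boxes.
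\end{abstract}

\section{Introduction}

A book is not used up by being read. A quantum state usually is. Suppose we hold some copies of an $n$-qubit state $\rho$, and people keep arriving with circuits and asking how likely those circuits are to accept $\rho$. We can answer each question by a weak measurement on all the copies. But each answer does a little damage, and the standard guarantees for this method expire after about $k^2$ questions on $k$ copies.

Nothing like this happens to a probability distribution. There we draw polynomially many samples, once. With high probability they give the right average for every circuit of a given polynomial size, so they serve forever, no matter how the questions are chosen.

Aaronson's shadow tomography \cite{aar} showed that the quantum difficulty is not information-theoretic: polynomially many copies of $\rho$ determine all the answers. One of his motivations was whether quantum advice can be reused on inputs that violate a promise. Another was the prospect of quantum software that is consumed by ordinary use. His solution to both takes exponential time. He also explained why this seems hard to avoid. If the answers could always be packed into a short \emph{classical} string that is quick to decode, then $\mathsf{BQP/qpoly}=\mathsf{BQP/poly}$, which is false relative to a quantum oracle \cite{ak}.

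So a fast representation of $\rho$ apparently has to be quantum, and a quantum representation apparently wears out. This paper asks whether the second half of that dilemma is real: \emph{can the behavior of an arbitrary quantum state be stored in an object that is small, quick to consult, and never used up?}

\subsection{Our Results}

\begin{problem}[Durable Shadow]\label{prob}
Fix a $D$-dimensional state $\rho$ and two-outcome measurements $E_1,\ldots,E_M$, and let $p_i:=\Tr(E_i\rho)$. A machine starts with a memory that may depend arbitrarily on $\rho$ and the $E_i$'s. A user submits indices $i_1,i_2,\ldots$ one at a time, and sees each answer before choosing the next index. The $t$-th answer must be \emph{accurate}, meaning within $\varepsilon$ of $p_{i_t}$. Make the memory, and the time per answer, as small as possible.
\end{problem}

We assume that $M,D\geq2$ and that $1/\varepsilon$ is an integer. Our answers will be multiples of $\varepsilon/10$ in $[0,1]$. We measure time by \emph{calls} to the circuits that implement the $E_i$'s, or to their inverses.

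The cost turns out to depend on how much the user exploits the answers. Fix the user's private coins, and count the sequences $(i_1,\ldots,i_t)$ that the user could produce when all earlier answers are accurate. The user's \emph{feedback} $b(t)$ is the base-$2$ logarithm of this count, maximized over the coins. A nonadaptive user has $b(t)=0$, and every user has $b(t)\leq t\log_2(10/\varepsilon+1)$.

\begin{theorem}[Durable Shadow Theorem]\label{main}
There is a machine with the following property. For all $\rho$, $E_1,\ldots,E_M$ and $\varepsilon$, there exists a memory, consisting of $k=O(\varepsilon^{-2}\log M)$ registers of dimension $D$ and $O(\varepsilon^{-5}\log^2M\log D)$ classical bits, such that for every $\delta>0$ and every user, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] all of the infinitely many answers are accurate, and
\item[(ii)] for every $t$, the number of calls used for the $t$-th answer is
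\[
\widetilde O\left(\frac{\log D}{\varepsilon^6}\left(b(t)+\frac{\log M\log D}{\varepsilon^2}\right)\right).
\]
\end{enumerate}
Here $\widetilde O$ hides a factor $\poly(\log t,\log\frac1\delta,\log\frac1\varepsilon,\log\log M,\log\log D)$. The number of other gates exceeds this bound by at most a factor $\poly(\log M,\log D,\frac1\varepsilon,\log\frac t\delta)$. The machine is not told $b$, and between queries it keeps only the memory and two classical counters.
\end{theorem}

The number of registers is the same as the number of samples one would store classically. However, the registers do not hold copies of $\rho$, and \emph{we give no efficient way to prepare them}. What the theorem says is that the hard computation can be done once, before any query arrives.

Must the time grow with the feedback? Call a machine \emph{black-box} if it acts on its $D$-dimensional registers only by permuting them and by calling the current measurement, or one from a fixed list of \emph{reference measurements}. Such a machine receives the current measurement as a box, without its index, and cannot keep that box afterwards. The machine of Theorem \ref{main} is black-box.

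\begin{theorem}\label{lower}
For every sufficiently large $m$, there are a state and a family of measurements with $D,M=m^{O(1)}$, together with an adaptive user who makes $m^{53}$ queries, such that the following holds. For every black-box machine with at most $m$ registers, $m$ reference measurements, and $m$ calls per query, some answer is wrong by more than $1/10$ with probability greater than $1/100$.
\end{theorem}

Thus, for black-box machines on this family, $T=m^{53}$ nonadaptive queries need only $\operatorname{polylog}T$ resources per query, while $T$ adaptive queries need $T^{\Omega(1)}$. Classically there is no such gap.

\subsection{Techniques}

The proof of Theorem \ref{main} has two parts.

The first part reduces $M$ accuracy requirements to a single requirement on \emph{energy}. We construct a Hamiltonian $H$, a short signed sum of the $E_i$'s acting on $k$ registers, such that every low-energy state gives approximately the right answer to every query. Aaronson and Drucker \cite{ad} proved a theorem of this kind using their majority-certificates lemma. We need an explicit operator inequality, and we give a short proof of one. If some $E_i$ still varies over the low-energy states of a Hamiltonian, then adding $E_i$ with a random sign lowers the expected ground energy by a fixed amount. But $T$ random signs can lower it by only $O(\sqrt{T\log D})$, so the process soon stops.

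The second part keeps the energy low. We answer queries using a measurement, due to Chen and Gily\'en \cite{cg}, that leaves the operator $e^{-\beta H}$ invariant. Our memory is not in the Gibbs state, and it may drift very far from where it started. But it is dominated by a multiple of $e^{-\beta H}$, and domination survives any fixed sequence of these measurements, however long. An adaptive user can do better, in the manner of Maxwell's demon. We show that each bit of feedback buys the user only $O(1/\beta)$ energy, while a query takes time about $\beta$. The machine monitors its own energy, and raises $\beta$ whenever it detects heating.

For Theorem \ref{lower} we build such a demon. The registers occupy positions on a long ladder, and they become less useful as they climb. The user learns from the answers which positions the machine relies on, and then weakly couples those positions to empty ones on the next rung. The machine cannot make its answer depend on a register without exposing that register to the coupling.

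\subsection{Comparison with Related Work}

Online shadow tomography was introduced by Aaronson and Rothblum \cite{ar} and improved by B\u{a}descu and O'Donnell \cite{bo}. The best bounds are due to Chen, O'Donnell, Pelecanos, and Wright \cite{copw}. They answer $T$ adaptive queries either with $O(\varepsilon^{-3}\log T\sqrt{\log D})$ copies, while maintaining a $D\times D$ matrix, or by simple noisy measurements on $O(\varepsilon^{-2}\sqrt T)$ copies. Offline, $O(\varepsilon^{-2}\log^2M)$ copies suffice \cite{jhl,gpstw}, and Li \cite{li} achieves $\operatorname{polylog}M$ copies in time polynomial in $M$. Li also controls many expectation values by protecting a single observable. All these algorithms start from copies of $\rho$, so they solve a problem that we do not. On the other hand, none of them combines a fixed memory, an unlimited stream of queries, and time polynomial in $\log M$ and $\log D$.

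Efficient reuse is known when the state comes with extra structure. Farhi et al.\ \cite{farhi} assume the ability to project onto the state. The state repair procedure of Chiesa et al.\ \cite{cmsz} approximately preserves the value of a given test. Chen and Gily\'en \cite{cg}, building on \cite{gcdk}, measure a nonadaptive sequence of observables on Gibbs states of a known Hamiltonian.

These are the closest precedents, and parts of Theorem \ref{main} can be approached through them. For a bounded nonadaptive stream, one can combine \cite{cg} with the fact that a Gibbs state can match the shadow of any state \cite{bkl}. For adaptive streams, combining \cite{ad} with \cite{cmsz} should give some polynomial dependence on $t$, though we have not seen this stated. Our contributions are a single machine whose cost is governed by feedback, the explicit memory bound, and the lower bound.

Finally, Theorem \ref{lower} recalls the degradation of quantum reference frames \cite{brst}, the second law with feedback \cite{su}, and the attacks on adaptive data analysis \cite{hu}. The last of these use more possible queries than a union bound over the sample can handle. In Theorem \ref{lower}, the number of registers may be exponentially larger than $\log M$.

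\section{Motivation}

Here is the most concrete form of our result.

\begin{corollary}\label{circuits}
Fix a polynomial $q$. From $\poly(n/\varepsilon)$ copies of an unknown $n$-qubit state $\rho$, one can prepare (inefficiently) a memory of $\poly(n/\varepsilon)$ qubits such that the following holds with probability $1-2^{-n}$. Given an infinite adaptive sequence of circuits of size $q(n)$ over a fixed finite gate set, a machine with this memory estimates all their acceptance probabilities on $\rho$ to within $\varepsilon$. The $t$-th estimate takes time $t\cdot\poly(n/\varepsilon,\log t)$, or $\poly(n/\varepsilon,\log t)$ if the sequence is nonadaptive.
\end{corollary}

\begin{proof}
There are $M=2^{\poly(n)}$ circuits. Use shadow tomography \cite{aar} to estimate every $p_i$ to within $\varepsilon/4$, and find a state $\rho'$ that agrees with the estimates to within $\varepsilon/4$. Apply Theorem \ref{main} to $\rho'$ with accuracy $\varepsilon/2$.
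\end{proof}

\textbf{Quantum advice.} Advice for a language is reusable because every answer can be made nearly certain. For a promise problem this fails, since an input outside the promise can give a random answer and damage the advice. Aaronson \cite[Section 2]{aar} handled such inputs using copies of the original advice and exponential time. If we may change the advice, then polynomial time is enough.

\begin{corollary}\label{advice}
Every problem in $\mathsf{PromiseBQP/qpoly}$ has $\poly(n)$-qubit advice with which an algorithm can process an infinite adaptive sequence of $n$-bit inputs and, with probability $1-2^{-n}$, be correct on all those that satisfy the promise. With the same probability, the $t$-th input takes time $(b(t)+1)\cdot\poly(n,\log t)$. Here $b(t)$ is at most the largest possible number of promise violations among the first $t$ inputs, and $b(t)=0$ if the sequence is nonadaptive.
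\end{corollary}

\begin{proof}
Let $\rho$ be the original advice, and let $E_x$ be the original algorithm on input $x$, with error at most $1/3$. Apply Theorem \ref{main} with $\varepsilon=1/10$, and reveal only whether each answer exceeds $1/2$. On inputs that satisfy the promise, accuracy determines this bit. So the user's decision tree branches only at violations.
\end{proof}

\textbf{Quantum software.} Consider a polynomial-time quantum program that accepts each input $x$ with some probability $p(x)$. By Theorem \ref{main}, the ability to estimate $p$ can always be sold in a polynomial-size form that never needs replacing. A vendor might still be able to design programs that wear out, but no such functionality forces this.\medskip

\textbf{Hyperefficient shadow tomography.} Aaronson \cite[Section 7]{aar} considered procedures that produce, in polynomial time, a classical description from which each $p_i$ can be estimated in polynomial time. Under cryptographic assumptions, these do not exist in general \cite{cago}. Theorem \ref{main} recovers the second half of the requirement, a short output with fast and unlimited access, by letting the output be quantum.

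\section{Preliminaries}

We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\lambda(B)$ for the largest eigenvalue of $B$. A scalar stands for that multiple of the identity, and $B^{(r)}$ means $B$ acting on register $r$. A two-outcome measurement is a matrix $0\preceq E\preceq I$.

A \emph{box} for $E$ is a unitary on one register and some ancillas, such that running it on $\sigma\otimes\kb00$ and measuring the first ancilla gives $1$ with probability $\Tr(E\sigma)$. A \emph{call} applies a box, its inverse, or the identity. The workspace may coherently control which of these is applied, which available box is used, and which register it acts on. Two calls give a block-encoding of $E$.

We use the Gentle Measurement Lemma \cite{winter} in the following form.

\begin{lemma}\label{gentle}
If $\sigma\succeq0$, $\Tr\sigma\leq1$, and $\Pi$ is a projector with $\Tr((I-\Pi)\sigma)\leq\eta$, then $\|\sigma-\Pi\sigma\Pi\|_1\leq2\sqrt\eta$.
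\end{lemma}

Our main imported tool is the following.

\begin{theorem}[{Chen and Gily\'en \cite[Lemma 1 and its proof]{cg}}]\label{cgthm}
Let $H$ and $A$ be Hermitian with $\|A\|\leq1$, and let $\beta\geq1$. There are a measurement with Kraus operators $K_{-1},K_0,K_1$, a known number $w=\Theta(1/\log^2(2+\beta\|H\|))$, and a real function $g$ with $\int g=1$ and $\int|g|\leq2$, such that
\[
\sum_oK_oe^{-\beta H}K_o^\dagger=e^{-\beta H}
\qquad\text{and}\qquad
K_1^\dagger K_1-K_{-1}^\dagger K_{-1}=w\int g(u)\,e^{iHu}Ae^{-iHu}\,du.
\]
The measurement can be implemented to diamond-norm error $\eta$ using controlled evolution under $H$ for time $\widetilde O(\beta)$, and $\widetilde O(1)$ uses of a block-encoding of $A$. Here $\widetilde O$ hides polylogarithmic fact in $\beta$, $\|H\|$, and $1/\eta$.
\end{theorem}

In the notation of their proof, we take $\sigma=\beta$ and $g=e^{1/8}\operatorname{Re}f$.

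We also need a \emph{thermometer}, which is just phase estimation. Given thresholds $h<h'$ and an error $\eta$, it reports ``hot'' with probability at most $\eta$ on eigenvalues of $H$ up to $h$, and with probability at least $1-\eta$ on eigenvalues above $h'$. Its Kraus operators are functions of $H$, and its evolution time is $O(\log(1/\eta)/(h'-h))$.

Finally, given a block-encoding of $H/\ell$, evolution for time $u$ can be simulated to error $\eta$ with $O(\ell|u|+\log(1/\eta))$ uses of it \cite{gslw}.

\section{Rigid Hamiltonians}

Fix $0<\alpha\leq1$. Call a Hermitian matrix $B$ \emph{rigid} if
\[
\lambda(B+E_i)+\lambda(B-E_i)\leq2\lambda(B)+\alpha\qquad\text{for all }i.
\]
The point of the definition is that all states near the top of $B$'s spectrum then cast nearly the same shadow.

\begin{lemma}\label{pin}
Let $B$ be rigid, with unit top eigenvector $\ket v$. Then for all $i$,
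\[
\pm\bigl(E_i-\bra vE_i\ket v\bigr)\preceq\lambda(B)-B+\alpha.
\]
\end{lemma}

\begin{proof}
Let $x=\bra vE_i\ket v$. Using $\ket v$ as a test vector gives $\lambda(B\mp E_i)\geq\lambda(B)\mp x$. So rigidity gives $B\pm E_i\preceq\lambda(B\pm E_i)\leq\lambda(B)\pm x+\alpha$.
\end{proof}

Next we show that a few extra terms make any matrix rigid.

\begin{lemma}[Rigidity Lemma]\label{rigid}
For every Hermitian $B_0$, there is a sum $W$ of at most $8\alpha^{-2}\ln D$ terms of the form $\pm E_i$ such that $B_0+W$ is rigid.
\end{lemma}

\begin{proof}
Suppose not, and let $T=\lfloor8\alpha^{-2}\ln D\rfloor+1$. Set $W_0=0$. Given $W_l$ with $l<T$, choose an $i$ that witnesses the non-rigidity of $B_0+W_l$, and set $W_{l+1}=W_l\pm E_i$ with a fresh uniform sign. Each step increases $\Ex\lambda(B_0+W_l)$ by more than $\alpha/2$. Since $\lambda(B_0+W_T)\leq\lambda(B_0)+\lambda(W_T)$, we get $\Ex\lambda(W_T)>T\alpha/2$.

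On the other hand, for $u>0$, the Golden--Thompson inequality gives
\[
\Ex\left[\Tr e^{uW_{l+1}}\mid W_0,\ldots,W_l\right]\leq\Tr\left(e^{uW_l}\cosh(uE_i)\right)\leq e^{u^2/2}\Tr e^{uW_l}.
\]
By Jensen's inequality, $u\,\Ex\lambda(W_T)\leq\ln D+Tu^2/2$. Optimizing $u$ gives $\Ex\lambda(W_T)\leq\sqrt{2T\ln D}$. Hence $T<8\alpha^{-2}\ln D$, a contradiction.
\end{proof}

The state $\rho$ need not resemble the top eigenvector of any one rigid matrix. But, following the minimax strategy of \cite{ad}, we can match it with an average of them. These eigenvectors will play the role of classical samples.

\begin{theorem}\label{ham}
There are $k=O(\alpha^{-2}\log M)$ matrices $B_1,\ldots,B_k$, each a sum of at most $\ell=O(\alpha^{-3}\log D)$ terms $\pm E_i$, and an integer multiple $c$ of $\alpha$ with $|c|\leq\ell+1$, such that the following holds. Define
\[
H:=c-\frac1k\sum_{r=1}^kB_r^{(r)},\qquad A_i:=\frac1k\sum_{r=1}^kE_i^{(r)}.
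\]
Then $H$ has an eigenvector with eigenvalue at most $0$, and
\begin{equation}\label{key}
\pm(A_i-p_i)\preceq H+4\alpha\qquad\text{for all }i.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu$ be any distribution over pairs $(i,s)\in[M]\times\{\pm1\}$, and let $G=\Ex_\mu[sE_i]$. Draw $q$ pairs independently from $\mu$, and let $B_0$ be the sum of the corresponding matrices $sE_i$. By the matrix Hoeffding inequality \cite{tropp}, some outcome has $\|B_0-qG\|=O(\sqrt{q\log D})$. Lemma \ref{rigid} then gives a rigid $B$ with
\[
\|B/q-G\|\leq O\left(\sqrt{\frac{\log D}q}\right)+\frac{8\ln D}{\alpha^2q}\leq\frac\alpha2,
\]
for a suitable $q=O(\alpha^{-3}\log D)$. It has at most $\ell:=q+\lceil8\alpha^{-2}\ln D\rceil$ terms. Every unit top eigenvector $\ket v$ of $B$ satisfies
\[
\bra vG\ket v\geq\lambda(B)/q-\alpha/2\geq\lambda(G)-\alpha\geq\Tr(G\rho)-\alpha.
\]

There are finitely many rigid sums with at most $\ell$ terms. Fix a top eigenvector $\ket{v_B}$ for each. Consider the zero-sum game in which one player picks such a $B$, the other picks $(i,s)$, and the first player receives $s(\bra{v_B}E_i\ket{v_B}-p_i)$. We have shown that every mixed strategy $\mu$ has a response worth at least $-\alpha$. By the minimax theorem, some distribution over $B$ has $|\Ex\bra{v_B}E_i\ket{v_B}-p_i|\leq\alpha$ for all $i$.

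Draw $k=\lceil\alpha^{-2}\ln(4M)\rceil$ samples from this distribution. By Hoeffding's inequality and a union bound, some outcome $B_1,\ldots,B_k$, with eigenvectors $\ket{v_1},\ldots,\ket{v_k}$, has
\[
\left|\frac1k\sum_r\bra{v_r}E_i\ket{v_r}-p_i\right|\leq2\alpha\qquad\text{for all }i.
\]
Let $\lambda^*=\frac1k\sum_r\lambda(B_r)$, and round it down to a multiple $c$ of $\alpha$. Then $\ket{v_1}\cdots\ket{v_k}$ is an eigenvector of $H$ with eigenvalue $c-\lambda^*\leq0$. Averaging Lemma \ref{pin} over the registers gives $\pm(A_i-p_i)\preceq H+(\lambda^*-c)+3\alpha$, which implies (\ref{key}).
\end{proof}

\section{Main Result}

Set $\alpha=\varepsilon/20$ and apply Theorem \ref{ham}. The quantum memory starts in the eigenvector that the theorem provides. The classical memory lists $c$ and the at most $k\ell$ signed indices, which takes $O(\varepsilon^{-5}\log^2M\log D)$ bits. These indices are the reference measurements. By preparing uniform superpositions over terms, we obtain block-encodings of $A_i$ and of $(H-c)/\ell$, each with $O(1)$ calls.

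Let $\Pi_h$ project onto the eigenvalues of $H$ that are at most $h$. Say that a state \emph{lies below $h$} if it is supported on the range of $\Pi_h$. The \emph{weight above $h$} of $\sigma$ is $\Tr((I-\Pi_h)\sigma)$.

Call a completely positive, trace-nonincreasing map $\Phi$ \emph{$\beta$-safe} if $\Phi(e^{-\beta H})\preceq e^{-\beta H}$. Examples are the measurement of Theorem \ref{cgthm}, the thermometer, and the projection $\sigma\mapsto\Pi_h\sigma\Pi_h$. Safety is preserved under composition, and under restricting to any subset of the outcomes.

\begin{lemma}[Heating Lemma]\label{heat}
If $\sigma$ lies below $h$ and $\Phi$ is $\beta$-safe, then $\Phi(\sigma)$ has weight at most $D^ke^{-\beta\gamma}$ above $h+\gamma$.
\end{lemma}

\begin{proof}
We have $\sigma\preceq\Pi_h\preceq e^{\beta(h-H)}$, so $\Phi(\sigma)\preceq e^{\beta(h-H)}$. Each of the at most $D^k$ eigenvectors above $h+\gamma$ therefore has weight at most $e^{-\beta\gamma}$.
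\end{proof}

Note that this bound does not depend on how many measurements make up $\Phi$.

We answer a query using the following procedure, $\textsc{Read}(i,\beta,\eta)$. Apply the measurement of Theorem \ref{cgthm}, for $H$ and $A_i$, a total of $R=\lceil\ln(2/\eta)/(8\alpha^2w^2)\rceil$ times. Let the outcomes be $o_1,\ldots,o_R$. Output the multiple of $2\alpha$ in $[0,1]$ that is nearest to $\frac1{wR}\sum_lo_l$.

\begin{lemma}\label{read}
Suppose the memory lies below $h$, where $h+\gamma\leq\alpha$ and $\beta\gamma\geq k\ln D+\ln(1/\eta)$. Then $\textsc{Read}(i,\beta,\eta)$ is accurate except with probability $\sqrt\eta/\alpha+\eta$. Averaged over its outcomes, it leaves weight at most $\eta$ above $h+\gamma$.
\end{lemma}

\begin{proof}
The second claim follows from Lemma \ref{heat}. For the first, let $\widetilde A=\int g(u)e^{iHu}A_ie^{-iHu}du$. By (\ref{key}), $\|\Pi_\alpha(A_i-p_i)\Pi_\alpha\|\leq5\alpha$. Since $\Pi_\alpha$ commutes with $H$, while $\int g=1$ and $\int|g|\leq2$,
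\[
\|\Pi_\alpha(\widetilde A-p_i)\Pi_\alpha\|\leq10\alpha,\qquad\|\widetilde A-p_i\|\leq2.
\]
Let $\sigma_l$ be the state conditioned on $o_1,\ldots,o_{l-1}$, and let $\omega_l$ be its weight above $\alpha$. By Theorem \ref{cgthm} and Lemma \ref{gentle},
\[
\left|\frac1w\Ex[o_l\mid o_1,\ldots,o_{l-1}]-p_i\right|=\left|\Tr\bigl(\sigma_l(\widetilde A-p_i)\bigr)\right|\leq10\alpha+4\sqrt{\omega_l}.
\]
Lemma \ref{heat} gives $\Ex\omega_l\leq\eta$, so $\Ex\sqrt{\omega_l}\leq\sqrt\eta$. By Markov's inequality, the average of $\sqrt{\omega_l}$ over $l$ is at most $\alpha$, except with probability $\sqrt\eta/\alpha$.

By the Azuma--Hoeffding inequality, $\frac1{wR}\sum_lo_l$ is within $4\alpha$ of the corresponding average of conditional means, except with probability $2e^{-8R\alpha^2w^2}\leq\eta$. Outside these two events, the error is at most $18\alpha$ before rounding, and at most $\varepsilon$ after it.
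\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The machine keeps the query number $t$ and a \emph{stage} $j$, initially $1$. Define
\[
\gamma_j=\frac\alpha{6j^2},\qquad\beta_j=\frac{2^j}{\gamma_j},\qquad h_1=0,\qquad h_{j+1}=h_j+3\gamma_j,
\]
so that $h_j<\alpha$ for all $j$. Assuming without loss of generality that $\delta<1$, define also
\[
\eta_t=\left(\frac{\alpha\delta}{20t^2}\right)^2,\qquad\Lambda_t=k\ln D+\ln\frac1{\eta_t}.
\]
On the $t$-th query, the machine does the following.
\begin{enumerate}
\item Increase $j$, if necessary, until $2^j\geq\Lambda_t$.
\item Output $\textsc{Read}(i_t,\beta_j,\eta_t)$.
\item Apply the thermometer with thresholds $h_j+\gamma_j$ and $h_j+2\gamma_j$ and error $\eta_t$. If it reports ``hot,'' increase $j$ by one.
\end{enumerate}

We first analyze a \emph{checked run}, in which all operations are exact and two projective tests are inserted. After step 2, we test $\Pi_{h_{j+1}}$. After step 3, if the report was not ``hot,'' we test $\Pi_{h_j+2\gamma_j}$. The checked run halts if a test fails or an answer is inaccurate.

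By construction, and because the thermometer commutes with $H$, two invariants hold along every history that has not halted. When stage $j$ begins, the memory lies below $h_j$. Whenever step 2 begins in stage $j$, it lies below $h_j+2\gamma_j$.\medskip

\emph{Accuracy.} Step 1 ensures $\beta_j\gamma_j\geq\Lambda_t$. So Lemma \ref{read} applies with $h=h_j+2\gamma_j$ and $\gamma=\gamma_j$, whatever index the user chose. The $t$-th answer is therefore inaccurate with probability at most $\sqrt{\eta_t}/\alpha+\eta_t$, and the first test fails with probability at most $\eta_t$. By the thermometer's guarantee, the second test is reached and fails with probability at most $\eta_t$.\medskip

\emph{Speed.} Call a ``hot'' report at query $t$ in stage $j$ \emph{excessive} if $2^j\geq\Lambda_t+b(t)$. Fix such a pair $t,j$. Condition on the user's coins and on the entire history up to the beginning of stage $j$.

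Consider the continuations that complete step 2 of query $t$ while still in stage $j$. Group them by the sequence of indices that the user submits. All earlier answers are accurate, so there are at most $2^{b(t)}$ groups. Within one group, the operations applied to the memory form a fixed sequence, and the group selects a subset of their outcomes. The sum of the corresponding maps is thus $\beta_j$-safe. Since the memory began the stage below $h_j$, Lemma \ref{heat} bounds the total weight above $h_j+\gamma_j$ by
\[
2^{b(t)}D^k\exp(-2^j).
\]
Summed over all $j$ with $2^j\geq\Lambda_t+b(t)$, this is at most $2\eta_t$. Adding the thermometer's error, query $t$ produces an excessive report with probability at most $3\eta_t$.

Both $\Lambda_t$ and $b(t)$ are nondecreasing. So if there is no excessive report, then $2^j\leq2(\Lambda_t+b(t))$ during step 2 of query $t$, and hence $\beta_j=\widetilde O((k\log D+b(t))/\varepsilon)$. Step 2 makes $R=\widetilde O(\varepsilon^{-2})$ measurements, each costing $\widetilde O(\beta_j\ell)$ calls. Step 3 costs only $\widetilde O(\ell/\varepsilon)$ calls. This gives the bound in (ii). The remaining gates implement the control logic and look up the stored indices, which costs only the stated polynomial factor.\medskip

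\emph{Removing the checks.} Fix any finite horizon, and delete the inserted tests one at a time, from last to first. By Lemma \ref{gentle}, deleting the two tests of query $t$ changes the probability of any event by at most $4\sqrt{\eta_t}$. Implement the operations of query $t$ with total diamond-norm error $\eta_t$, which costs only polylogarithmic factors. Altogether, query $t$ contributes at most
\[
\frac{\sqrt{\eta_t}}\alpha+4\sqrt{\eta_t}+7\eta_t\leq\frac{2\sqrt{\eta_t}}\alpha=\frac\delta{10t^2}
\]
to the probability that (i) or (ii) fails. These contributions sum to less than $\delta$, uniformly in the horizon.
\end{proof}

\section{Lower Bound}

We first make the model precise. A black-box machine has some registers of dimension $D$, a list of reference measurements from the family, and a workspace of arbitrary size. The list and the joint initial state may depend on $\rho$ and the family. During a query, the machine may act arbitrarily on the workspace, permute the registers under the workspace's control, and call the reference boxes and the box for the current query. It then outputs a number in $[0,1]$. The workspace persists between queries.

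\subsection{Classical Special Case}

Suppose the $E_i$'s are diagonal, and their boxes leave basis states of the register unchanged. By Hoeffding's inequality, there are $O(\varepsilon^{-2}\log M)$ basis states whose average acceptance probability is within $\varepsilon/2$ of $p_i$ for every $i$. Store these states, and answer query $t$ by making $O(\varepsilon^{-2}\log(2t/\delta))$ calls on randomly chosen registers. The memory never changes, so adaptivity costs nothing.

\subsection{General Case}

\begin{proof}[Proof of Theorem \ref{lower}]
Set
\[
L=m^4,\qquad N=m^9,\qquad\zeta=m^{-4},\qquad\xi=m^{-22},\qquad T_0=m^{39},\qquad T=m^{53}.
\]

\emph{The measurements.} Basis states are indexed by \emph{vertices} $v\in\{0,\ldots,L\}\times[N]$, so $D\leq2m^{13}$. The first coordinate $a(v)$ is the \emph{level}. Let $S$ be diagonal with entries $S_v=1-a(v)/L$, and let $\rho$ be a basis state on level $0$. For $\phi\in[-\frac12,\frac12]$ and a small Hermitian $X$, put
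\[
\Theta=\frac\pi4+\phi S+X,\qquad E(\phi,X)=\sin^2\Theta.
\]
The box is $e^{-i\Theta\otimes Y}$, where $Y$ is the Pauli matrix on one ancilla. We allow three kinds of $X$: zero; a \emph{probe} $\pm\zeta\kb uu$; and a \emph{push}
\[
\xi\left(z\kb{u'}u+\bar z\kb u{u'}\right),\qquad a(u')=a(u)+1,\quad|z|=1.
\]

In the actual family, $\phi$ and $z$ lie on grids of spacing $O(m^{-55})$, with $\phi=\pm\frac12$ included, so $M=m^{O(1)}$. We analyze a user who chooses them continuously. There are at most $m^{54}$ calls in all, so rounding the user's choices changes the probability of any event by $O(1/m)$.\medskip

\emph{The user.} Let the \emph{arms} be the vertices below level $L$, together with a dummy arm $\bot$. The user maintains a distribution $q_t$ over arms. In each round it does one of the following, each with probability $1/3$.
\begin{itemize}
\item \emph{Test.} Ask $E(\pm\frac12,0)$, with a uniform sign.
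\item \emph{Probe.} Choose $\phi$, a vertex $u$, and a sign $s$ uniformly. Ask $E(\phi,s\zeta\kb uu)$. If the answer is $y$, set $\widehat f_t(u)=3Dsy/\zeta$.
\item \emph{Push.} Choose $u\sim q_t$. Choose $\phi$, $z$, and a vertex $u'$ on the next level uniformly, and ask the corresponding push. If $u=\bot$, ask $E(\phi,0)$ instead.
\end{itemize}
All other values $\widehat f_t(v)$ are $0$. The user obtains $q_t$ by running Hedge \cite{fs} on the rewards $\widehat f_t$, restarting every $T_0$ rounds. Rewards have magnitude $O(m^{17})$. So on every run, in every block of $T_0$ rounds, and for every distribution $q^*$ over arms,
\begin{equation}\label{hedge}
\frac1{T_0}\sum_t\langle q^*-q_t,\widehat f_t\rangle\leq O\left(m^{17}\sqrt{\frac{\log D}{T_0}}\right)\leq O(m^{-2}).
\end{equation}
Suppose, for contradiction, that each of some machine's answers is wrong with probability at most $1/100$.\medskip

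\emph{Step 1: positions can be treated as classical.} Join two vertices if some reference measurement is a push between them, and call the connected components \emph{cells}. At most $2m$ vertices lie in cells of size greater than one. The \emph{count} of a cell is the observable that gives the number of registers in it.

Consider a unitary that applies a cell-dependent phase to every register. It commutes with workspace operations, permutations, reference boxes, and all diagonal boxes. Conjugating a push by it only rotates $z$. The user never looks at $z$ again, so after averaging over $z$, each round commutes with conjugation by these unitaries. Averaging over all such unitaries is the same as measuring the counts and discarding the result. We may therefore measure the counts before and after every round without changing the distribution of the answers.

From now on, the \emph{history} includes these counts, the answers, and all the user's choices except the $z$'s. Call a vertex \emph{live} if its cell is occupied or has size greater than one. There are at most $3m$ live vertices. Only a push round can change the counts.\medskip

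\emph{Step 2: some live vertex has influence.} Fix the history before round $t$. Purify the machine's state and defer its measurements. Let $\ket{\Psi(\phi,X)}$ be its final state in this round, and let $\bar y(\phi,X)$ be its expected answer.

The calls amount to Hamiltonian evolution for total time at most $m$. So the $l$-th derivative of $\ket{\Psi(\phi,xX)}$ in $x$ has norm at most $(m\|X\|)^l$. In particular, a push changes the counts with probability at most $m^2\xi^2$. Define the \emph{influence} of $v$ by
\[
f_{t,\phi}(v)=\frac d{dx}\bar y\bigl(\phi,x\kb vv\bigr)\Big|_{x=0},\qquad f_t(v)=\int_{-1/2}^{1/2}f_{t,\phi}(v)\,d\phi,
\]
and give $\bot$ influence zero. Then $|f_{t,\phi}(v)|\leq2m$, and only live vertices have nonzero influence. By the chain rule,
\begin{equation}\label{sum}
\sum_vS_vf_t(v)=\bar y(\tfrac12,0)-\bar y(-\tfrac12,0)=:d_t.
\end{equation}

The two tests have true values $(1\pm\sin1)/2$, so accurate answers to them are at least $0.82$ and at most $0.18$ respectively. Each test is asked with probability $1/6$, independently of the history. Conditioned on being asked, it is thus answered wrongly with probability at most $0.06+O(1/m)$. It follows that $\Ex d_t\geq1/2$.\medskip

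\emph{Step 3: the user finds influential vertices.} By Taylor's theorem, conditioned on the history,
\[
\Ex\widehat f_t(v)=\int_{-1/2}^{1/2}\frac{\bar y(\phi,\zeta\kb vv)-\bar y(\phi,-\zeta\kb vv)}{2\zeta}\,d\phi=f_t(v)+O(m^{-2}).
\]
In a given block, let $q^*$ put mass $S_v/(3m)$ on each vertex that is live when the block starts, and the remaining mass on $\bot$. As long as the counts have not changed, (\ref{sum}) gives $\langle q^*,f_t\rangle=d_t/(3m)$. The counts change during the block with probability at most $T_0m^2\xi^2=m^{-3}$, and the two sides always differ by $O(m)$. Taking expectations in (\ref{hedge}) and averaging over blocks,
\begin{equation}\label{found}
\frac1T\sum_{t=1}^T\Ex\langle q_t,f_t\rangle\geq\frac1{6m}-O(m^{-2}).
\end{equation}

\emph{Step 4: influential vertices are exposed.} Consider a push from $u$ to a vertex $u'$ that is not live. Writing $x_+=\max\{x,0\}$, we claim that
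\begin{equation}\label{hop}
\Pr[u'\text{ becomes occupied}]\geq\frac{\xi^2}m\left(\frac{f_{t,\phi}(u)}2-\frac4{m^2}\right)_+^2.
\end{equation}

Let $\ket\psi$ be the state at the start of the round. Let $V(x',x)$ be the evolution from time $x$ to time $x'$ when the query is $E(\phi,0)$. For any matrix $Z$, define the first-order term
\[
\ket{\Psi'[Z]}=-i\int_0^mV(m,x)\,\widehat Z(x)\,V(x,0)\ket\psi\,dx.
\]
Here $\widehat Z(x)$ applies $\pm Z\otimes Y$ to the selected register if the call in progress is to the query box or its inverse, and is zero otherwise.

The evolution $V$ never puts a register at $u'$. So $\ket{\Psi'[\kb u{u'}]}=0$, while $\ket\chi:=\ket{\Psi'[\kb{u'}u]}$ has exactly one register at $u'$. By Taylor's theorem,
\begin{equation}\label{amp}
\sqrt{\Pr[u'\text{ becomes occupied}]}\geq\xi\|\chi\|-m^2\xi^2.
\end{equation}

Now let $J=\sum_r(\kb u{u'})^{(r)}$. It commutes with workspace operations and permutations. For every $\Theta$ in the family,
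\[
\bigl\|[\Theta,\kb u{u'}]\bigr\|\leq\frac1{2L}+2\zeta\leq3m^{-4},
\]
so $\|[J,V(m,x)]\|\leq3m^{-3}$. On states with no register at $u'$, the operator $J\,(\kb{u'}u)^{(r)}$ agrees with $(\kb uu)^{(r)}$. Moving $J$ past $V(m,x)$ inside the integral therefore gives
\[
\bigl\|J\ket\chi-\ket{\Psi'[\kb uu]}\bigr\|\leq3m^{-2}.
\]
Answers lie in $[0,1]$, so $|f_{t,\phi}(u)|\leq2\|\Psi'[\kb uu]\|$. Also $\|J\chi\|\leq\sqrt m\,\|\chi\|$ by Cauchy--Schwarz, since exactly one register is at $u'$. Hence $\sqrt m\,\|\chi\|\geq f_{t,\phi}(u)/2-3m^{-2}$. Together with (\ref{amp}), this proves (\ref{hop}).\medskip

\emph{Step 5: the registers run out of ladder.} Let the \emph{height} of a cell be its lowest level. Let $P$ be the sum, over registers, of the heights of their cells. Then $0\leq P\leq mL=m^5$.

If $u'$ is not live, a push can only transfer registers from the cell of $u$ to $u'$. So $P$ cannot decrease, and it increases by at least $1$ if $u'$ becomes occupied. The right side of (\ref{hop}) is convex and nondecreasing in the influence. Also, $u'$ is live with probability at most $3m/N$. So by (\ref{found}) and Jensen's inequality, the expected gain in $P$, averaged over all rounds, is $\Omega(\xi^2m^{-3})$.

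If $u'$ is live, the counts change with probability at most $m^2\xi^2$. The heights of the two cells involved differ by at most $m+1$, so $P$ falls by at most $m(m+1)$. The expected loss per round is thus at most
\[
\frac{3m}N\cdot m^2\xi^2\cdot m(m+1)=O(\xi^2m^{-4}).
\]
For large $m$ the gain dominates, and $\Ex P$ increases by $\Omega(T\xi^2m^{-3})=\Omega(m^6)$ over the whole run. This contradicts $P\leq m^5$.
\end{proof}

\section{Open Problems}

\textbf{(1) Efficient Preparation.} Suppose an efficient user receives only polynomially many copies of $\rho$. Can that user answer an arbitrary polynomial number of adaptive queries, each a circuit of a fixed polynomial size? Or can a vendor design a program that wears out, however many copies are sold? Theorem \ref{main} shows that any such design would have to rest on the difficulty of preparing a durable memory, since one always exists.\bigskip

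\noindent\textbf{(2) Stronger Lower Bounds.} Theorem \ref{lower} does not cover machines that inspect their registers directly or keep the boxes of earlier queries. Can it be extended to all efficient algorithms, relative to an oracle or under a cryptographic assumption? Even for black-box machines, the true exponent of $T$ lies somewhere between $1/53$ and $1$.\bigskip

\noindent\textbf{(3) Quantum Queries.} Our queries are classical. If a query includes a quantum witness, then there are effectively doubly exponentially many measurements, and the memory bound of Theorem \ref{main} becomes exponential. Which quantum verification keys have durable replacements?

\begin{thebibliography}{99}\small
\bibitem{aar} S. Aaronson. Shadow tomography of quantum states. STOC 2018. arXiv:1711.01053.
\bibitem{ad} S. Aaronson and A. Drucker. A full characterization of quantum advice. \emph{SIAM J. Comput.} 43, 2014.
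\bibitem{ak} S. Aaronson and G. Kuperberg. Quantum versus classical proofs and advice. \emph{Theory of Computing} 3, 2007.
\bibitem{ar} S. Aaronson and G. Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019.
\bibitem{bo} C. B\u{a}descu and R. O'Donnell. Improved quantum data analysis. STOC 2021.
\bibitem{brst} S. Bartlett, T. Rudolph, R. Spekkens, and P. Turner. Degradation of a quantum reference frame. \emph{New J. Phys.} 8, 2006.
\bibitem{bkl} F. Brand\~ao, A. Kalev, T. Li, C. Lin, K. Svore, and X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019.
\bibitem{cago} A. \c{C}akan and V. Goyal. Unclonable cryptography with unbounded collusions and impossibility of hyperefficient shadow tomography. TCC 2024.
\bibitem{cg} C.-F. Chen and A. Gily\'en. Efficiently estimating quantum thermal properties from exponentially fewer samples. arXiv:2603.16845, version of October 2026.
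\bibitem{copw} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem{cmsz} A. Chiesa, F. Ma, N. Spooner, and M. Zhandry. Post-quantum succinct arguments: breaking the quantum rewinding barrier. FOCS 2021.
\bibitem{farhi} E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, and P. Shor. Quantum state restoration and single-copy tomography. arXiv:0912.3823.
\bibitem{fs} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{gcdk} A. Gily\'en, C.-F. Chen, J. Doriguello, and M. Kastoryano. Quantum generalizations of Glauber and Metropolis dynamics. Preprint, 2024.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{gpstw} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
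\bibitem{hu} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem{jhl} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem{li} D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995.
\bibitem{su} T. Sagawa and M. Ueda. Second law of thermodynamics with discrete quantum feedback control. \emph{Phys. Rev. Lett.} 100, 2008.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{winter} A. Winter. Coding theorem and strong converse for quantum channels. \emph{IEEE Trans. Inform. Theory} 45, 1999.
\end{thebibliography}

\end{document}
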